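# Sharp Limits of Bias Reduction by Shifting and Averaging Windows in Nonparametric Derivative Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance-minimizing estimator of Dai, Tong and Genton (2016) for the $p$th derivative has a bias-reduction level $q>p$ and a window that may be placed asymmetrically. We determine how far its rate can be improved, at fixed $q$, by choosing the window or by taking convex averages over windows. The windows contain the estimated point, and neither windows nor weights may depend on the responses. The design must be comparable to the uniform one but need not be smooth.

At interior points, the best single window gains exactly one order of bias. Averages gain exactly one order if $q=p+1$. If $q\ge p+2$, they attain Stone's rate for every integer smoothness $s\ge q$. At the endpoints nothing can be gained. We prove matching upper and lower bounds at every design point. For $p\ge1$, $q\ge p+2$ and sufficiently smooth functions, the mean squared error averaged over all design points can be reduced from order $n^{-2(q-p)/(2q+1)}$ to order $n^{-\{2(q-p)+1\}/(2q+1)}$, and no further.

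**Keywords:** Convex combination, Derivative estimation, Lower bound, Saturation, Unequally spaced design

## 1. Introduction

We work with the regression model

$$Y_i=m(x_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

where $0\le x_1<\dots<x_n\le1$ and the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. The goal is to estimate $m^{(p)}(x_i)$. When $m$ has $s$ bounded derivatives, the optimal rate for the mean squared error (MSE) is $n^{-2(s-p)/(2s+1)}$ (Stone, 1980).

Charnigo et al. (2011), De Brabanter et al. (2013) and Wang and Lin (2015) built derivative estimators from symmetric differences. Dai et al. (2016) allowed any combination of $r+1$ consecutive observations, with the estimated point in any position $l$ among them. They minimized the variance subject to exactness on polynomials of degree below $q$. On the equidistant design this gives Stone's rate for $s=q$, and the central position gains one more order when $q-p$ is odd. For unequally spaced designs they left the choice of $l$ open.

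Two ways of reducing bias without raising $q$ have been studied in special cases. The first is to move the window. Mammen and Marron (1997) recentered local constant smoothers at their center of mass. For interpolating difference formulas with real nodes, Sadiq and Viswanath (2014) showed that at most one order can be gained; see also Bencomo et al. (2026). The underlying count of sign changes is familiar from Gasser et al. (1985), and we use the same device.

The second way is to average over windows. Averaging shifted histograms or regressograms doubles the order of the bias (Scott, 1985; Arlot and Genuer, 2014). The closest earlier result is that of Choi and Hall (1998). For $p=0$, $q=2$ and a smooth design density, they gained two orders with a convex combination of three shifted local linear fits. Arbitrary orders can be reached with signed combinations (Schucany and Sommers, 1977) or by sharpening the data (Chang and Braun, 2026). To our knowledge, it was not known how many orders convex averaging can gain.

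We find the exact rates for both approaches, for all $0\le p<q$ and at every design point, on designs comparable to the uniform one. Windows and weights may depend on the design but not on the responses. The main finding is that convex averaging has no limit at interior points once $q\ge p+2$. For example, averages of finitely many local linear fits estimate $m$ at Stone's rate for any prescribed integer $s\ge2$. The limits that remain come from the case $q=p+1$ and from the boundary. They hold even when $m$ is a polynomial of degree at most $q+1$.

Section 2 treats single windows, and Section 3 treats averages. Section 4 gives explicit weights for the equidistant design, and Section 5 concludes. All proofs are in the appendices.

## 2. Estimation with a single window

### 2.1 Framework

Fix integers $0\le p<q\le s$ and put $k=q-p$. Let $\mathcal F_s$ be the set of $m\in C^s[0,1]$ with $|m^{(j)}|\le L$ for $0\le j\le s$. Put $\delta_n=n^{-2/5}$. We assume that, for some $A\ge1$ and every interval $I\subset[0,1]$,

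$$A^{-1}|I|-\delta_n\ \le\ n^{-1}\#\{j:x_j\in I\}\ \le\ A|I|+\delta_n. \tag{2}$$

The equidistant design satisfies (2). So does a sample from any density with values in $[1/A,A]$, with probability at least $1-2\exp(-n^{1/5}/2)$, by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). For such a sample, our results hold conditionally on the design.

Throughout, $n$ is large. The threshold for $n$, the positive constants $c$ and $C$, and the constants in $\asymp$ and $O(\cdot)$ depend only on $p,q,s,A,L$ and $\sigma$.

A *window* for $x_i$ is a set $W=\{x_{i-l},\dots,x_{i-l+r}\}$ with $r\ge q-1$ and $0\le l\le r$. Its length is $|W|=x_{i-l+r}-x_{i-l}$. Let $T_W$ be the linear combination of the responses in $W$ with least variance among those that are unbiased for $m^{(p)}(x_i)$ whenever $m$ is a polynomial of degree below $q$. This is the estimator of Dai et al. (2016). By the Gauss–Markov theorem, it is the $p$th derivative at $x_i$ of the least squares polynomial of degree below $q$ on $W$, as in Savitzky and Golay (1964).

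Let $\Pi_Wf$ denote that least squares fit to a function $f$, and define

$$e_W(f)=(\Pi_Wf-f)^{(p)}(x_i),\qquad b_j(W)=e_W\{(\cdot-x_i)^j\}.$$

The bias of $T_W$ is $e_W(m)$, and $b_j(W)=0$ for $j<q$. The numbers $b_j(W)$ can be computed from the design alone.

Let $z_i=\min(x_i,1-x_i)$. For $a\ge q$, put

$$h_a=n^{-1/(2a+1)},\qquad H_i(a)=\min\{h_a,\max(z_i,h_q)\},\qquad \rho_i(a)=\frac1{nH_i(a)^{2p+1}}.$$

Explicitly,

$$\rho_i(a)=\begin{cases} n^{-2(q-p)/(2q+1)}, & z_i\le h_q,\\ n^{-1}z_i^{-(2p+1)}, & h_q\le z_i\le h_a,\\ n^{-2(a-p)/(2a+1)}, & z_i\ge h_a.\end{cases}$$

### 2.2 Theoretical results

The first result gives a rule for choosing $l$.

**Proposition 1** *Assume (1) and (2), and let $h_q\le H\le z_i$. Take $r=\lfloor nH/(2A)\rfloor$ and choose $l\in\{0,\dots,r\}$ to minimize $|b_q(W)|$. Then, for every $m\in\mathcal F_{q+1}$,*

$$|\operatorname{bias}(T_W)|\le CH^{k+1},\qquad \operatorname{var}(T_W)\le \frac{C}{nH^{2p+1}}.$$

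Proof: see Appendix B.

Thus one extra order is available on every design satisfying (2), for either parity of $k$. No choice of $(r,l)$ does better.

**Theorem 1** *Assume (1) and (2). Uniformly in $1\le i\le n$,*

$$\min_W\ \sup_{m\in\mathcal F_s}\mathrm E\{T_W-m^{(p)}(x_i)\}^2\ \asymp\ \rho_i\{\min(s,q+1)\},$$

*where the minimum is over all windows for $x_i$.*

Proof: see Appendix E.

### 2.3 Comparison with symmetric differences

One might hope to keep the symmetric form and adjust its coefficients instead. On general designs this fails, even for nonlinear estimators.

**Proposition 2** *Let $p=1$ and $A\ge2$, and let the errors in (1) be independent and Gaussian. Put $i=\lfloor n/2\rfloor$. There is a design satisfying (2) on which every estimator of $m'(x_i)$ that uses the responses only through the differences $Y_{i+j}-Y_{i-j}$ has MSE at least $cn^{-2/5}$ for some polynomial $m\in\mathcal F_s$ of degree at most two.*

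Proof: see Appendix C.

On the same design, the least squares slope ($q=2$) on the window of Proposition 1, with $H=h_3$, has MSE $O(n^{-4/7})$ over $\mathcal F_3$.

## 3. Estimation with averaged windows

An *average* for $x_i$ is an estimator

$$T=\sum_W w_WT_W,\qquad w_W\ge0,\qquad \sum_Ww_W=1, \tag{3}$$

where $W$ runs over the windows for $x_i$ and the weights do not depend on the responses. Its variance is at most the largest variance among the components it uses.

### 3.1 Theoretical results

**Proposition 3** *Assume (1) and (2), with $q\ge p+2$ and $s>q$. There is a finite family $\mathcal J$ of nondegenerate intervals $J$, with $0\in J\subset[-1,1]$, that depends only on $p,q,s,A$ and has the following property. Let $h_q\le H\le z_i$, and let $W_J$ consist of the design points in $x_i+HJ$. Then there are weights $w_J\ge0$, summing to one, such that*

$$\sum_{J\in\mathcal J}w_J\,b_j(W_J)=0,\qquad q\le j<s. \tag{4}$$

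*For $m\in\mathcal F_s$, the resulting average has absolute bias at most $CH^{s-p}$ and variance at most $C/(nH^{2p+1})$.*

Proof: see Appendix D.

One family of window shapes therefore serves all designs and all such points. The weights can be found by linear programming. By Carathéodory's theorem, at most $s-q+1$ of them need to be positive.

**Theorem 2** *Assume (1) and (2), and put*

$$s^*=\begin{cases}\min(s,q+1), & q=p+1,\\ s, & q\ge p+2.\end{cases}$$

*Uniformly in $1\le i\le n$,*

$$\inf_T\ \sup_{m\in\mathcal F_s}\mathrm E\{T-m^{(p)}(x_i)\}^2\ \asymp\ \rho_i(s^*),$$

*where the infimum is over all averages (3) for $x_i$.*

Proof: see Appendix E.

### 3.2 The effect of the boundaries

Within distance $h_q$ of an endpoint, Theorem 2 allows no improvement of the rate. These points are a vanishing fraction of the design. They can nevertheless dominate the averaged mean squared error used by Dai et al. (2016),

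$$\operatorname{AMSE}=\frac1n\sum_{i=1}^n\mathrm E\{T_i-m^{(p)}(x_i)\}^2.$$

**Corollary 1** *Assume (1) and (2). If each $T_i$ may be any average for $x_i$, then*

$$\inf_{T_1,\dots,T_n}\ \sup_{m\in\mathcal F_s}\operatorname{AMSE}\ \asymp\ n^{-2(s^*-p)/(2s^*+1)}+n^{-\{2(q-p)+1\}/(2q+1)}.$$

*If each $T_i$ must use a single window, the same holds with $\min(s,q+1)$ in place of $s^*$.*

Proof: see Appendix E.

For $p\ge1$, the second term is at least as large as the first exactly when $s^*\ge q+(2q+1)/(4p)$. The largest possible improvement on the level-$q$ rate is then a factor of order $n^{-1/(2q+1)}$. Table 1 lists some cases.

| $(p,q)$ | Level-$q$ rate | One window, interior | Average, interior | Average, AMSE |
|---|---|---|---|---|
| $(0,2)$ | $4/5$ | $6/7$ | $2s/(2s+1)$ | $2s/(2s+1)$ |
| $(1,2)$ | $2/5$ | $4/7$ | $4/7$ | $4/7$ |
| $(1,3)$ | $4/7$ | $2/3$ | $2(s-1)/(2s+1)$ | $5/7$ |
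| $(2,3)$ | $2/7$ | $4/9$ | $4/9$ | $3/7$ |
| $(2,4)$ | $4/9$ | $6/11$ | $2(s-2)/(2s+1)$ | $5/9$ |

Table 1: Exponents $\alpha$ of the rates $n^{-\alpha}$ when $s\ge6$. The last three columns are best possible.

## 4. Explicit averages for the equidistant design

The proof of Proposition 3 uses compactness. On the equidistant design, some useful weights have closed forms.

**Proposition 4** *Assume (1) with $x_j=j/n$, and let $x_i\in[1/4,3/4]$ and $r=\lfloor nh_s\rfloor$. Each of the following averages has MSE $O\{n^{-2(s-p)/(2s+1)}\}$ over $\mathcal F_s$.*

*(a) For $s=2q-p$, use all windows of order $r$, with weights $w_l\propto\{(l+1)(r-l+1)\}^p$.*

*(b) For $q=p+2$ and $s=p+6$, give weight $(p+4)/(4p+10)$ to each of the two windows of order $r$ with $l=0$ and $l=r$. Give weight $(p+1)/(2p+5)$ to the centered window whose order is an even integer nearest to $r\sqrt{2p+8}$.*

*Moreover, if $q=p+2$, no average of windows of the common order $r$ is unbiased for all polynomials of degree at most $p+4$.*

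Proof: see Appendix F.

Rule (a) doubles the order of the bias, from $k$ to $2k$, using only the position $l$. Rule (b) triples it with three windows. For $p=1$, its weights are $5/14$, $2/7$ and $5/14$. The last assertion explains why (b) uses two different lengths.

## 5. Conclusion

We have determined the best rates obtainable from variance-minimizing sequences of a fixed level, on designs comparable to the uniform one. At interior points, a suitable position gains one order. Convex averaging gains arbitrarily many orders there, unless $q=p+1$. For derivatives, the boundary limits the overall improvement to a factor of at best $n^{-1/(2q+1)}$, so further progress requires leaving the family (3), for example by raising $q$.

The lower bounds in Theorems 1 and 2 concern unweighted least squares fits combined with nonrandom weights. They do not cover response-dependent combinations such as those of Murin and Ercan (2026). The constants in Proposition 3 are not explicit. We also do not know whether doubling is the limit for windows of a common order on the equidistant design when $k\ge3$.

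## Appendix A. Auxiliary lemmas

**Lemma 1** *For every window $W$ and every $f\in C^q$, we have $|e_W(f)|\le|W|^k\max|f^{(q)}|$, where the maximum is over the convex hull of $W$.*

*Proof.* Let $R=f-\Pi_Wf$, and suppose that $R$ has fewer than $q$ zeros in the hull. Let $P$ be the product of the linear factors that vanish at the sign changes of $R$, signed so that $RP\ge0$ on the hull. Then $\deg P<q$. Since $W$ has at least $q$ points, $RP>0$ at one of them. This contradicts the orthogonality of $R$ and $P$ on $W$.

So $R$ has at least $q$ zeros in the hull. By Rolle's theorem, each of $R,\dots,R^{(q-1)}$ vanishes somewhere in it. Integrating $R^{(q)}=f^{(q)}$ a total of $k$ times gives the bound. □

We next pass to a continuous model. Let $J$ be a nondegenerate compact interval containing $0$, and let $\mu$ have a density with values in $[1/A,A]$ on $J$. Let $\Pi_{\mu,J}$ be the projection in $L^2(J,\mu)$ onto polynomials of degree below $q$, and put

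$$e_{\mu,J}(f)=(\Pi_{\mu,J}f-f)^{(p)}(0).$$

For a polynomial $f$, this is a continuous function of the coefficients of $f$ and of finitely many moments of $\mu$ on $J$. Let $\mathcal M$ be the set of measures on $[-1,1]$ with density in $[1/A,A]$. It is compact under weak convergence.

**Lemma 2** *Let $j\ge q$.*

*(a) The numbers $e_{\mu,J}(t^q)$ and $e_{\mu,J}(t^{q+1})$ do not both vanish.*

*(b) If $k=1$, then $e_{\mu,J}(t^{q+1})>0$.*

*(c) If $0$ is the left endpoint of $J$, then $(-1)^{k+1}e_{\mu,J}(t^j)>0$. If it is the right endpoint, then $(-1)^{j-p+k+1}e_{\mu,J}(t^j)>0$.*

*(d) If $k\ge2$ and $\mu\in\mathcal M$, then $e_{\mu,[\theta-1,\theta]}(t^j)$ takes both positive and negative values for $\theta\in[0,1]$.*

*Proof.* For a polynomial $f$ of degree at least $q$, write $S_f=(f-\Pi_{\mu,J}f)^{(p)}$, so that $e_{\mu,J}(f)=-S_f(0)$. By orthogonality, $f-\Pi_{\mu,J}f$ changes sign at least $q$ times in the interior of $J$. Hence

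$$S_f\text{ changes sign at least }k\text{ times in the interior of }J. \tag{5}$$

For $f=t^j$ we have $S_f=\gamma t^N+P$, where $\gamma>0$, $N=j-p\ge k$ and $\deg P<k$.

(a) Suppose that both vanish. By (5), the polynomial $S_{t^q}$, of degree $k$, has only simple zeros. So $S_{t^q}'(0)\ne0$, and we can choose $f=t^{q+1}+at^q$ with $S_f(0)=S_f'(0)=0$. Then $S_f/t^2$ has degree $k-1$ and the same sign changes as $S_f$. This contradicts (5).

(b) Here $S_f=\gamma t^2-a$ for a constant $a$, and (5) forces $a>0$.

(c) If $0$ is the left endpoint, then $S_f$ has $k$ positive zeros and at most $k+1$ nonzero coefficients. By Descartes' rule of signs, all $k+1$ are nonzero and they alternate in sign. Thus $(-1)^kS_f(0)>0$. For the right endpoint, apply the same argument to $(-1)^NS_f(-t)$.

(d) If $N$ is odd, (c) gives opposite signs at $\theta=0$ and $\theta=1$. Let $N$ be even, and write $S_\theta$ for the polynomial $S_{t^j}$ obtained from the interval $[\theta-1,\theta]$.

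The $k$th derivative of $S_\theta$ is a monomial, so $S_\theta$ has at most $k+1$ sign changes on $\mathbb R$. The number of sign changes is even because $N$ is even, and it is at least $k$ by (5). For every $\theta$ it therefore equals $M$, the even member of $\{k,k+1\}$. Call their locations $y_1(\theta)<\dots<y_M(\theta)$. A sign change persists under small perturbations, and the total number is constant. So each $y_u$ is continuous in $\theta$.

Put $u=M-k+1$. Then $u=1$ for even $k$ and $u=2$ for odd $k$. Since $k\ge2$, we have $u+1\le k$ in both cases. By (5), $y_u$ and $y_{u+1}$ are both positive at $\theta=1$ and both negative at $\theta=0$. For some $\theta$ their sum is therefore zero, and then $y_u<0<y_{u+1}$. Exactly $k-1$ sign changes lie to the right of $0$, so $(-1)^{k-1}S_\theta(0)\ge0$.

Suppose that $S_\theta(0)=0$. This zero has even order, so $S_\theta/t^2$ is a polynomial with the same sign changes as $S_\theta$. Its derivative of order $k-2$ is a monomial, so it has at most $k-1$ sign changes. This contradicts (5). Hence $(-1)^{k-1}S_\theta(0)>0$, whereas $(-1)^kS_1(0)>0$ by (c). □

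To return to the design, let the *design at scale $H$* be the measure with mass $1/(nH)$ at each point $(x_j-x_i)/H$. Consider a sequence of such measures with $H/\delta_n\to\infty$. Restrict them to intervals $J_n\ni0$ with $x_i+HJ_n\subset[0,1]$, and suppose that $J_n$ converges to a nondegenerate compact interval $J$.

By (2), a subsequence converges weakly to a measure $\mu$ with density in $[1/A,A]$ on $J$. Along this subsequence, the Gram matrices of $1,t,\dots,t^{q-1}$ converge to a nonsingular limit. The corresponding windows therefore satisfy

$$H^{p-j}b_j(W)\to e_{\mu,J}(t^j). \tag{6}$$

**Lemma 3** *There is a constant $C_0$ such that every window with $|W|\ge C_0\delta_n$ has the following properties.*

*(a) Its Gram matrix at scale $|W|$ has an inverse of norm at most $C$, and $\operatorname{var}(T_W)\le C/(n|W|^{2p+1})$.*

*(b) We have $|b_q(W)|/|W|^k+|b_{q+1}(W)|/|W|^{k+1}\ge c$.*

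*(c) If $k=1$, then $b_{q+1}(W)\ge c|W|^2$.*

*(d) If $x_i-\min W\le|W|/C_0$, then $(-1)^{k+1}b_q(W)\ge c|W|^k$. If $\max W-x_i\le|W|/C_0$, then $-b_q(W)\ge c|W|^k$.*

*Proof.* The variance equals $\sigma^2(p!)^2/(n|W|^{2p+1})$ times a diagonal entry of the inverse Gram matrix. So the first claim in (a) implies the second.

Suppose that one of the remaining assertions fails for all choices of the constants. We obtain a sequence of windows with $|W|/\delta_n\to\infty$ that violate it with $c\to0$ or $C\to\infty$. In case (d), the relative distance from $x_i$ to the relevant end of $W$ also tends to zero. Take $H=|W|$ and pass to a convergent subsequence as above. The limit contradicts either the nonsingularity of the limiting Gram matrix or, through (6), one of parts (a)–(c) of Lemma 2. □

## Appendix B. Proof of Proposition 1

Note that $H/\delta_n\ge h_q/\delta_n\to\infty$. By (2), there are at least $r$ design points within distance $H$ on each side of $x_i$. So the windows $W_0,\dots,W_r$, indexed by $l$, all exist. Again by (2), $|W_l|\asymp H$. Lemma 3(a) gives the variance bound.

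For $\theta\in[0,r]$, define a measure by interpolating linearly between the counting measures of consecutive windows. Let $\pi_\theta$ be its monic orthogonal polynomial of degree $q$. Then $b_q(W_l)=-\pi_l^{(p)}(x_i)$.

The zeros of $\pi_\theta$ are real and simple, and they lie in the interior of the convex hull of the support. The same is therefore true of the zeros of $\pi_\theta^{(p)}$. The smallest zero of $\pi_\theta^{(p)}$ is continuous in $\theta$. It exceeds $x_i$ at $\theta=0$ and is below $x_i$ at $\theta=r$. Hence $\pi_\theta^{(p)}(x_i)=0$ for some $\theta$.

Replacing this $\theta$ by $\lfloor\theta\rfloor$ changes each moment at scale $H$ by $O\{1/(nH)\}$. The inverse Gram matrices are bounded, so the coefficients of the rescaled monic polynomial also change by $O\{1/(nH)\}$. Since $H\ge n^{-1/2}$,

$$\min_l|b_q(W_l)|\le \frac{CH^k}{nH}\le CH^{k+1}.$$

Finally, subtract from $m$ its Taylor polynomial of degree $q$ at $x_i$. The remainder has $q$th derivative at most $LH$ in absolute value on the hull of the window. Lemma 1 gives $e_W(m)=m^{(q)}(x_i)b_q(W)/q!+O(H^{k+1})$, which proves the bias bound. □

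## Appendix C. Proof of Proposition 2

Put $\eta=n^{-1/5}$ and $x_j=Q(j/n)$, where

$$Q(t)=\frac{t+\min\{(t-i/n)_+,\eta\}}{1+\eta}.$$

This function maps $[0,1]$ onto itself with slopes in $[1/2,2]$, so (2) holds. Let $\kappa=\eta/\{2(1+\eta)\}$ and $g(t)=c_1(t-x_i-\kappa)^2$, where $c_1>0$ is small enough that $g\in\mathcal F_s$.

For $j\ge n\eta$ we have $x_{i+j}+x_{i-j}=2(x_i+\kappa)$, and hence $g(x_{i+j})=g(x_{i-j})$. For $j<n\eta$ we have $|g(x_{i+j})-g(x_{i-j})|\le C\eta^2$.

The differences $Y_{i+j}-Y_{i-j}$ are independent and Gaussian, with variance $2\sigma^2$. The Kullback–Leibler divergence $K$ between their joint laws under $m=0$ and $m=g$ is therefore at most $Cn\eta^5=C$. Any test between these two laws has an error probability of at least $e^{-K}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). Since $|g'(x_i)|\ge c\eta$, one of the two mean squared errors is at least $c\eta^2$. □

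## Appendix D. Proof of Proposition 3

For a unit vector $a=(a_q,\dots,a_{s-1})$, put $f_a(t)=\sum_ja_jt^j$. We first show that for every $\mu\in\mathcal M$ and every $a$, there is an interval $J$ with $0\in J\subset[-1,1]$ and

$$e_{\mu,J}(f_a)<0. \tag{7}$$

Let $j$ be the smallest index with $a_j\ne0$. For $0<\tau\le1$, the measure $\mu_\tau(B)=\mu(\tau B)/\tau$ on $[-1,1]$ belongs to $\mathcal M$. Along some sequence $\tau\to0$, it converges to a limit $\mu_0\in\mathcal M$. By Lemma 2(d), there is an interval $J_0$ with $a_je_{\mu_0,J_0}(t^j)<0$. Along the same sequence,

$$e_{\mu,\tau J_0}(f_a)=\tau^{-p}e_{\mu_\tau,J_0}\{f_a(\tau\,\cdot)\}=\tau^{j-p}\{a_je_{\mu_0,J_0}(t^j)+o(1)\}.$$

So (7) holds with $J=\tau J_0$ for some small $\tau$.

For fixed $J$, the pairs $(\mu,a)$ satisfying (7) form an open set. These sets cover the compact product of $\mathcal M$ and the unit sphere. Let $\mathcal J$ index a finite subcover.

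Now consider the vectors

$$v_J=\{H^{p-j}b_j(W_J)\}_{j=q}^{s-1},\qquad J\in\mathcal J.$$

If their convex hull misses the origin, there is a unit vector $a$ with $a^{\mathsf T}v_J>0$ for all $J\in\mathcal J$. Suppose that this happens along a sequence of designs, points and scales with $n\to\infty$. Pass to a subsequence on which $a$ converges and the design at scale $H$ converges on $[-1,1]$ to some $\mu\in\mathcal M$. Since $\mu$ has no atoms, the restrictions to each $J$ converge as well. By (6), the limits satisfy $e_{\mu,J}(f_a)\ge0$ for all $J\in\mathcal J$. This contradicts the choice of $\mathcal J$.

For all large $n$, the origin therefore lies in the convex hull, which is (4).

By (4), the average is unbiased for the Taylor polynomial of $m$ of degree $s-1$ at $x_i$. The remainder has $q$th derivative at most $LH^{s-q}$ in absolute value on $[x_i-H,x_i+H]$. Lemma 1 bounds the bias by $(2H)^kLH^{s-q}$. Since $\mathcal J$ is finite, (2) gives $|W_J|\asymp H$, and Lemma 3(a) bounds the variance. □

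## Appendix E. Proofs of Theorems 1 and 2 and Corollary 1

**Upper bounds.** If $z_i<h_q$ or $s=q$, use the window of all design points within distance $h_q$ of $x_i$. Lemmas 1 and 3(a) bound its MSE by $C/(nh_q^{2p+1})$.

Otherwise, apply Proposition 1 with $H=H_i(q+1)$. For averages with $k\ge2$, apply Proposition 3 with $H=H_i(s)$ instead. In both cases the variance bound dominates the squared bias, because $H^{2(a-p)}\le1/(nH^{2p+1})$ whenever $H\le h_a$.

**Lower bounds.** Let $T=\sum_Ww_WT_W=\sum_jd_jY_j$ be an average for $x_i$. Write $\operatorname{MSE}(m)$ for its mean squared error at $m$, and put

$$B(f)=\sum_Ww_We_W(f),\qquad \ell=\Big(\sum_Ww_W|W|^k\Big)^{1/k}+\delta_n.$$

Fix a smooth function $\phi$, supported in $[-2,2]$, with $\phi(t)=t^p/p!$ on $[-1,1]$. Put $\phi_{y,h}(t)=h^p\phi\{(t-y)/h\}$.

Let $h\ge\delta_n$ and $|y-x_i|\le h$. Then $\sum_jd_j\phi_{y,h}(x_j)=1+B(\phi_{y,h})$, and (2) gives $\sum_j\phi_{y,h}(x_j)^2\le Cnh^{2p+1}$. By the Cauchy–Schwarz inequality,

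$$|B(\phi_{y,h})|\ge\tfrac12\quad\text{or}\quad \operatorname{var}(T)\ge\frac c{nh^{2p+1}}. \tag{8}$$

Lemma 1 gives $|B(\phi_{y,h})|\le C(\ell/h)^k$. Taking $y=x_i$ and $h$ a large constant multiple of $\ell$, we obtain

$$\operatorname{var}(T)\ge\frac c{n\ell^{2p+1}}. \tag{9}$$

We now use three test functions. Below, $c_1>0$ is small enough that all of them belong to $\mathcal F_s$.

*Step 1: smoothness.* Put $h=h_s$ and

$$m_0=c_1h^{s-p}\sum_{0\le u\le1/h}\xi_u\phi_{uh,h},$$

where $u$ runs over integers and the $\xi_u$ are independent symmetric signs. Choose $u$ with $|uh-x_i|\le h$. Then $\mathrm E_\xi B(m_0)^2\ge c_1^2h^{2(s-p)}B(\phi_{uh,h})^2$. Since $h^{2(s-p)}=1/(nh^{2p+1})$, (8) gives

$$\mathrm E_\xi\operatorname{MSE}(m_0)\ge\frac c{nh_s^{2p+1}}. \tag{10}$$

*Step 2: the boundary.* Let $m_1=c_1t^q$, and note that $B(t^q)=\sum_Ww_Wb_q(W)$. By Lemma 3(d), all windows with $|W|\ge C_0(z_i+\delta_n)$ have values $b_q(W)$ of one common sign, with $|b_q(W)|\ge c|W|^k$. By Lemma 1, the other windows have $|b_q(W)|\le C(z_i+\delta_n)^k$. Put $G=\max(z_i,h_q)$. Since $G\ge\delta_n$,

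$$|B(t^q)|\ge c\ell^k-CG^k.$$

If $\ell$ exceeds a large constant multiple of $G$, the squared bias at $m_1$ is at least $cG^{2k}\ge c/(nG^{2p+1})$. Otherwise (9) applies. In either case,

$$\operatorname{MSE}(m_1)\ge\frac c{nG^{2p+1}}. \tag{11}$$

*Step 3: saturation.* Suppose that $T$ uses a single window, or that $k=1$. We claim that

$$|B\{(t-x_i)^q\}|+|B\{(t-x_i)^{q+1}\}|\ge c\ell^{k+1}-C\delta_n^{k+1}. \tag{12}$$

For a single window with $|W|\ge C_0\delta_n$, this follows from Lemma 3(b) and $|W|\le1$. For a shorter window, the right side is negative if $C$ is large enough. For $k=1$, Lemmas 3(c) and 1 give

$$B\{(t-x_i)^{q+1}\}\ge c\sum_Ww_W|W|^2-C\delta_n^2,$$

and Jensen's inequality yields (12).

Since $B$ vanishes on polynomials of degree below $q$,

$$B\{(t-x_i)^q\}=B(t^q),\qquad B\{(t-x_i)^{q+1}\}=B(t^{q+1})-(q+1)x_iB(t^q).$$

So (12), with different constants, also bounds $|B(t^q)|+|B(t^{q+1})|$ from below. Let $m_2=c_1t^{q+1}$. Use this bias bound when $\ell$ exceeds a large constant multiple of $h_{q+1}$, and use (9) otherwise. Since $h_{q+1}^{2(k+1)}=1/(nh_{q+1}^{2p+1})$, we get

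$$\operatorname{MSE}(m_1)+\operatorname{MSE}(m_2)\ge\frac c{nh_{q+1}^{2p+1}}. \tag{13}$$

Let $a=\min(s,q+1)$ for single windows and $a=s^*$ for averages. Choose $m$ uniformly at random from $m_0,m_1,m_2$. By (10), (11) and, where it applies, (13), the expected MSE is at least $c\rho_i(a)$. This proves both theorems.

**The averaged error.** The distribution of $m$ just constructed does not depend on $i$. The lower bounds can therefore be averaged over $i$, and so can the upper bounds. The optimal worst-case AMSE thus has the order of

$$\frac1n\sum_i\rho_i(a)\asymp\frac1{nh_a^{2p+1}}+\frac1{n^2}\sum_i\max(z_i,h_q)^{-(2p+1)}.$$

By (2), $\#\{i:z_i\le t\}\asymp nt$ for $h_q\le t\le1/2$. For $p\ge1$, summing over dyadic ranges of $z_i$ shows that the last term has order $n^{-1}h_q^{-2p}=n^{-(2k+1)/(2q+1)}$. For $p=0$, it is $O(n^{-1}\log n)$. In that case both it and $n^{-(2k+1)/(2q+1)}=n^{-1}$ are dominated by the first term. This proves Corollary 1. □

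## Appendix F. Proof of Proposition 4

Map a window of order $r$ onto $[-1,1]$, so that $x_i$ becomes $\lambda=2l/r-1$. Let $\widetilde\Pi$ be the projection onto polynomials of degree below $k$ for the weight $\omega(t)=(1-t^2)^p$.

The $p$th derivatives of the Legendre polynomials are orthogonal for $\omega$. Hence the $p$th derivative of the Legendre projection of a polynomial $f$ onto degree below $q$ equals $\widetilde\Pi f^{(p)}$. The discrete moments differ from the continuous ones by $O(1/r)$. With $N=j-p$, it follows that, uniformly in $l$,

$$b_j(W_l)=\Big(\frac r{2n}\Big)^N\Big\{\frac{j!}{N!}E_N(\lambda)+O(1/r)\Big\},\qquad E_N(\lambda)=\big[(\widetilde\Pi-I)(\cdot-\lambda)^N\big](\lambda). \tag{14}$$

It suffices to show that the leading terms in (14) average to $O(h_s^N/r)$ for $q\le j<s$. Indeed, Taylor's theorem and Lemma 1 then bound the bias by $C(h_s^{s-p}+h_s^k/r)\le Ch_s^{s-p}$, and Lemma 3(a) bounds the variance.

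(a) Up to a Riemann-sum error of order $1/r$, the average of $E_N$ is a constant multiple of

$$\int_{-1}^1E_N\,\omega=\sum_{u=0}^N\binom Nu(-1)^{N-u}\big\langle(\widetilde\Pi-I)t^u,\,t^{N-u}\big\rangle_\omega.$$

If $N<2k$, then either $u<k$ or $N-u<k$. Every term therefore vanishes.

(b) Here $k=2$. The normalized weight $\omega$ has second and fourth moments

$$v_2=\frac1{2p+3},\qquad v_4=\frac3{(2p+3)(2p+5)}.$$

We have $\widetilde\Pi t^2=v_2$, $\widetilde\Pi t^3=(v_4/v_2)t$ and $\widetilde\Pi t^4=v_4$. Consequently,

$$E_2(\lambda)=v_2-\lambda^2,\qquad E_4(\lambda)=v_4-(4v_4/v_2-6v_2)\lambda^2-3\lambda^4.$$

In particular, $E_2(\pm1)=-2(p+1)v_2$ and $E_4(\pm1)=-4(p+1)(p+4)v_4$. Hence

$$(p+1)(2p+8)^{N/2}E_N(0)+(p+4)E_N(\pm1)=0,\qquad N=2,4.$$

The terms with $N=3$ and $N=5$ cancel by symmetry. Rounding the order of the centered window contributes a relative error of order $1/r$. This proves (b).

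For the last assertion, observe that

$$\frac{4v_4}{v_2}E_2(\lambda)-E_4(\lambda)=3(\lambda^2-v_2)^2+3(v_4-v_2^2)\ge3(v_4-v_2^2)>0.$$

By (14), for large $r$ no nonnegative weights over $l$ that sum to one can annihilate both $b_{p+2}$ and $b_{p+4}$. □
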